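# EXTRACTING BOOLEAN FUNCTIONS FROM THRESHOLD NETWORKS WITH DEPENDENT INPUTS IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We give an algorithm that extracts a Boolean function from random input-output samples of a neural network whose first hidden layer consists of $k$ linear threshold functions. The weights and the later layers are arbitrary, no queries are made, and the inputs may be dependent, with an unknown distribution. We assume that each input carries independent noise of a constant rate, and that linear combinations of the inputs have subgaussian tails outside a subspace of logarithmic dimension. For fixed $k$ and $\gamma>0$, the algorithm runs in time polynomial in the number of inputs and in $1/\varepsilon$. Even if the labels are corrupted, its error is at most $(1+\gamma)\,\mathrm{opt}+\varepsilon$, where opt is the error of the best such network. The result covers high-temperature Ising models of bounded width, mixtures of them, and their restrictions to arbitrary events of inverse-polynomial probability. We also show that dropping either assumption leads to a distribution-free learning problem.

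***Keywords*** neural networks · rule extraction · dependent inputs · functions of halfspaces · agnostic learning

## 1 Introduction

A Boolean function can be extracted from a neural network either by inspecting the weights or by learning from samples. Liu et al. (2020) took the first route. Their dynamic programming algorithm computes probabilistic rules, including very rare ones, when the first hidden layer is narrow. It requires independent inputs, and they left the effect of dependencies as an open problem.

We study the same networks with dependent inputs along the second route, known as the pedagogical approach. Rare relations matter here too. An extracted function is informative on an event of probability $p$ only if its error $\varepsilon$ is well below $p$, so the running time should be polynomial in $1/\varepsilon$.

Earlier methods for $n$ inputs and $k$ first-layer neurons fall into four groups:

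- Low-degree approximation: Time $n^{O(k^2/\varepsilon^2)}$ suffices for uniform inputs (Klivans et al., 2004). The method has been carried over to smoothed continuous distributions (Kane et al., 2013) and to Ising models (Chandrasekaran et al., 2026). The exponent grows with $1/\varepsilon$.
- Queries: Time $O((nk/\varepsilon)^{k+1})$ suffices for independent inputs if the network can be evaluated at chosen points (Gopalan et al., 2012).
- Single neurons: Error $(1+\gamma)\mathrm{opt}+\varepsilon$ is attainable in polynomial time for a homogeneous neuron on the sphere (Daniely, 2015). For uniform Boolean inputs, Chandrasekaran et al. (2025) obtain $\mathrm{opt}^{\Omega(1)}+\varepsilon$; see also the subsequent preprint arXiv:2612.31815.
- Distribution-free learning: Time $2^{\sqrt n(\log n)^{O(k)}}\mathrm{poly}(1/\varepsilon)$ suffices for correct labels (Alman et al., 2026).

Our main result, Theorem 18, gives error $(1+\gamma)\mathrm{opt}+\varepsilon$ from random samples in time

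$$\left(n\,2^s\Lambda/\varepsilon\right)^{\mathrm{poly}(k,\ \sigma,\ 1/\eta,\ 1/\gamma)}.$$

Here $\eta$ is the noise rate of the inputs. The parameters $s$, $\sigma$ and $\Lambda$ measure dependence: $s$ is the number of directions with unrestricted tails, $\sigma$ bounds the tails in the other directions, and $\Lambda$ bounds an arbitrary selection bias. The distribution need not have a short description, and the algorithm does not learn it.

The algorithm uses boosting, which concentrates the samples on sets of probability about $\varepsilon$. This raises two difficulties.

First, linear forms can have heavy tails on such sets, which spoils approximation by polynomials of constant degree. In Section 4 we replace each sample by a vector of moments computed by semidefinite programming. This repairs all but $O(\log(1/\varepsilon))$ directions, and the remaining ones can be searched exhaustively.

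Second, such sets may lie extremely close to the boundary of a neuron. In Section 5 we use this very closeness to locate the weight vector to the necessary precision, without looking at the labels.

Several ingredients have known origins. Lemma 9 combines the coupling of Marton (1996) with the principle that dense sets have few exceptional directions (Chang, 2002). The use of duality and chaining to certify moments is due to Diakonikolas et al. (2025a). Growing a subspace towards the weight vectors is familiar from Gaussian multi-index models (Diakonikolas et al., 2025b). Algorithm 1 adapts the volume argument of Awerbuch and Kleinberg (2008), and Algorithm 4 follows the agnostic boosting of Kalai and Kanade (2009).

## 2 Preliminaries

### 2.1 Neural Networks

Boolean values are written as $\pm1$, and $n\ge2$. We denote the Euclidean norm by $|v|$ and the orthogonal projection onto a subspace $S$ by $P_S$. An affine function is written $\ell(x)=w\cdot x-\theta$, and its weight vector $w$ inherits any index or accent of $\ell$. We set $\mathrm{sgn}(0)=1$.

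**Definition 1.** *A $k$-network is a function $f(x)=G(\mathrm{sgn}\,\ell_1(x),\ldots,\mathrm{sgn}\,\ell_k(x))$ on $\{\pm1\}^n$, where the $\ell_j$ are affine and $G:\{\pm1\}^k\to\{\pm1\}$ is arbitrary.*

Thus $G$ stands for all later layers. By the classical bound on integer weights (Muroga, 1971), each $\ell_j$ can be taken in *standard form*: $|\ell_j(x)|\ge1$ for all $x$, and $|w_j|,|\theta_j|\le B_0=2^{O(n\log n)}$.

### 2.2 Dependent Inputs

A *noisy copy* of $U\in\{\pm1\}^n$ is obtained by replacing each coordinate, independently with probability $\eta$, by a fair coin.

**Definition 2.** *Let $0<\eta\le1\le\sigma$. The distribution $\mu$ of $X\in\{\pm1\}^n$ is $(\eta,\sigma,s)$-admissible if:*

- *(A1) $X$ is a noisy copy of some random vector $U$;*
- *(A2) for some subspace $F$ of dimension at most $s$, we have $\mathbb E\,e^{v\cdot(X-\mathbb EX)}\le e^{\sigma^2|v|^2/2}$ for all $v\perp F$.*

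Independent inputs with $Pr(X_a=1)\in[\eta/2,1-\eta/2]$ are $(\eta,1,0)$-admissible. Any mixture of $s$ distributions that are $(\eta,\sigma,0)$-admissible is $(\eta,\sigma,s)$-admissible, with $F$ spanned by their means. Condition (A1) can also hold when no noise has been added explicitly.

**Proposition 3.** *Let $\mu(x)\propto\exp(\frac12x^TJx+h\cdot x)$, where $J$ is symmetric with zero diagonal and $|h_a|+\sum_b|J_{ab}|\le\lambda$ for all $a$. If the eigenvalues of $J$ lie in an interval of length $1-\delta$, with $\delta>0$, then $\mu$ is $(e^{-10\lambda}/2,\ \delta^{-1/2},\ 0)$-admissible.*

*Proof.* Under the eigenvalue condition, the covariance matrix is at most $I/\delta$ for every external field (Eldan et al., 2022). These covariance matrices are the Hessians of the logarithm of the moment generating function, so (A2) follows.

For (A1), we show that the inverse of the noise operator maps $\mu$ to a nonnegative function. On one bit this inverse is a positive multiple of $\mathrm{Id}-z\,\mathrm{Flip}$, where $z=\eta/(2-\eta)$. The value at $x$ is therefore a positive multiple of $Z_{[n]}(t)$, where

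$$Z_V(t)=\sum_{A\subseteq V}\ \prod_{a\in A}(-t_a)\prod_{\{a,b\}\subseteq A}e^{J'_{ab}},\qquad J'_{ab}=4J_{ab}x_ax_b,\qquad t_a=ze^{-2x_a(h+Jx)_a}.$$

We claim that if $0\le t_a\le\frac12\exp(-2\sum_{b\in V}|J'_{ab}|)$ for all $a\in V$, then $Z_V>0$ and $Z_V/Z_{V-a}\in[\frac12,1]$. The stated $\eta$ meets this hypothesis.

We use induction on $|V|$. We have $Z_V(t)=Z_{V-a}(t)-t_aZ_{V-a}(t')$ with $t'_b=t_be^{J'_{ab}}$. Along the path $t_be^{uJ'_{ab}}$, $0\le u\le1$, the hypothesis holds for $V-a$, and so

$$t_b\,\partial_b\log Z_{V-a}=1-Z_{V-a-b}/Z_{V-a}\in[-1,0].$$

Hence $0<Z_{V-a}(t')\le e^{\sum_{b\in V}|J'_{ab}|}Z_{V-a}(t)$, which proves the claim. □

### 2.3 Pseudo-expectations and Covers

**Definition 4.** *For a given even $d$, let $\mathcal P_n(B)$ be the set of linear functionals $L$ on polynomials of degree at most $d$ in $Y=(Y_1,\ldots,Y_n)$ such that $L[1]=1$, $L[p^2]\ge0$ for $\deg p\le d/2$, and $L[|Y|^{2j}]\le B^{2j}$ for $j\le d/2$.*

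This set is compact and convex, and it contains the expectation functional of every random vector of length at most $B$. By Cauchy–Schwarz, a monomial of degree $j$ has absolute value at most $B^j$ under $L$. The set has a semidefinite description of size $n^{O(d)}$, so the ellipsoid method optimizes over it to any prescribed accuracy (Grötschel et al., 1988). We use three properties.

**(P1)** A univariate polynomial inequality of degree at most $d$ that holds on $\mathbb R$ remains true after substituting a linear form and applying $L$. This is because nonnegative univariate polynomials are sums of squares.

**(P2)** If $q\ge2$ is a power of two and $\deg p_i\le d/q$, then $|L[p_1\cdots p_q]|\le\prod_iL[p_i^q]^{1/q}$. This follows by repeated use of Cauchy–Schwarz. Shorter products are padded with ones.

**(P3)** For $L\in\mathcal P_n(1)$, put $Q_L(z)=L[(z\cdot Y)^d]$. Then $\|z\|_L=Q_L(z)^{1/d}$ is a seminorm, $\|z\|_L\le|z|$, and $\mathbb E\|g\|_L\le\sqrt d$ for a standard Gaussian vector $g$.

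To verify (P3), note that the second derivative of $Q_L$ in direction $u$ is $d(d-1)L[(z\cdot Y)^{d-2}(u\cdot Y)^2]\ge0$. So $Q_L$ is convex, as well as even and homogeneous. Moreover, $|z|^d|Y|^d-(z\cdot Y)^d$ is a sum of squares, and $\mathbb E\,Q_L(g)=(d-1)!!\,L[|Y|^d]$.

We also need the tail form of Talagrand's comparison theorem.

**Theorem 5** (see Section 8.6 of (Vershynin, 2018))**.** *Suppose $\mathbb E\,e^{t\cdot Z}\le e^{\sigma^2|t|^2/2}$ for all $t\in\mathbb R^n$. There is an absolute constant $C$ such that, for every bounded set $T\ni0$ and $u\ge0$, with probability at least $1-2e^{-u^2}$,*

$$\sup_{t\in T}t\cdot Z\le C\sigma\Big(\mathbb E\sup_{t\in T}t\cdot g+u\sup_{t\in T}|t|\Big).$$

Given a distribution $\nu$, a *$\beta$-cover for $S$* is a list of halfspaces such that every set $\{x:w\cdot x\ge\theta\}$ with $w\in S$ differs from a member on $\nu$-mass at most $\beta$.

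**Lemma 6.** *A $\beta$-cover for $S$ can be computed from samples in time $(2/\beta)^{O(1+\dim S)}$ times a polynomial in the description length of $S$.*

*Proof.* These halfspaces have VC dimension at most $m=1+\dim S$. With probability at least $1/2$, a sample of size $O(m\beta^{-1}\log(2/\beta))$ meets every symmetric difference of two of them that has mass above $\beta$. By Sauer's lemma they induce $(2/\beta)^{O(m)}$ labelings of the sample. List a representative of each labeling by linear programming, adding one point at a time. Taking the union of independent runs reduces the failure probability. □

## 3 Extraction from Samples

### 3.1 Problem Definition

We receive independent samples from a distribution $D$ of pairs $(x,y)\in\{\pm1\}^n\times\{\pm1\}$. Its input marginal satisfies $D(x)\le\Lambda\mu(x)$ for some unknown $(\eta,\sigma,s)$-admissible $\mu$. For example, it may be $\mu$ conditioned on any event of probability $1/\Lambda$. Put

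$$\mathrm{err}(f)=Pr_D(f(x)\ne y),\qquad\mathrm{opt}=\min\{\mathrm{err}(f):f\text{ is a }k\text{-network}\}.$$

Given $k,\eta,\sigma,s,\Lambda$ and $\gamma,\varepsilon\in(0,1)$, the *Extraction* problem is to output, with probability at least $0.9$, a Boolean circuit of error at most $(1+\gamma)\mathrm{opt}+\varepsilon$.

All algorithms below work with rational numbers, under the following conventions.

- Suppose an estimated symmetric matrix has at most $m$ eigenvalues above $a$. For $a'>a$, numerical diagonalization gives a rational subspace of dimension at most $m$ on whose orthogonal complement the quadratic form is at most $a'|v|^2$. The required accuracy is polynomial in $(a'-a)/n$ and in the reciprocal of the matrix norm.
- To *select sets of mass $\lambda$* means to keep, by sampling, all listed sets of mass at least $\lambda$ and none of mass below $\lambda/2$. Conditional distributions are sampled by rejection.
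- Each random step can be made to fail with probability $\xi$ at the cost of a factor $O(\log(1/\xi))$. We choose $\xi$ small enough for a union bound, and argue on the event that all steps succeed.

### 3.2 Hardness

Before giving the algorithm, we show that neither condition of Definition 2 is of much help alone.

**Proposition 7.** *Fix $k$ and $\gamma$, and let $\Lambda=1$.*

1. *If Extraction is solvable in polynomial time under (A2) alone, with $\sigma=2$ and $s=0$, then it is solvable in polynomial time under every input distribution.*
2. *If it is solvable in polynomial time under (A1) alone, with $\eta=1/2$, then the same conclusion holds with opt taken over networks with polynomially bounded integer weights.*

*Proof.* We encode an arbitrary input $u\in\{\pm1\}^m$ at random and compose the extracted circuit with the encoder. The coins of the encoder are then fixed by testing $O(1/\varepsilon)$ choices.

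For the first part, use $m$ blocks of $m$ bits. All bits are $-1$, except that a random bit of block $a$ is $+1$ when $u_a=1$. Then $u$ is an affine function of its encoding $x$, so opt does not increase. Given $u$, Hoeffding's lemma shows that $v\cdot x$ is subgaussian with variance parameter $2|v|^2$. Its conditional mean ranges over an interval of length at most $2|v|$. Thus (A2) holds with $\sigma^2=3$.

For the second part, repeat each bit $N$ times and take a noisy copy. Twice the average of block $a$ has mean $u_a$ and variance at most $4/N$. If the weights are bounded by $W$, then by Chebyshev's inequality $N=O(kmW^2/\varepsilon)$ increases opt by at most $\varepsilon$. □

Under a standard assumption on refuting random XOR formulas, the first conclusion is false even for $k=1$ (Daniely, 2016). To our knowledge, the second is not known even for $k=2$ and correct labels.

## 4 Extraction of Features

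### 4.1 Dense Distributions

**Definition 8.** *For an integer $r\ge s+1$, a distribution $\nu$ of samples is $r$-dense if its input marginal is at most $e^r\mu$.*

From now on $\nu$ is $r$-dense. Conditioning on a set of mass $\lambda$ increases $r$ by at most $\lceil\ln(1/\lambda)\rceil$. The symbol $\mathrm{poly}$ denotes a polynomial in $k,\sigma,1/\eta$ and the local parameters $K,1/\alpha,1/\gamma,1/\delta,1/\zeta$. **It never depends on $n$, $r$ or $\varepsilon$.**

For the analysis, extend $\nu$ to pairs $(U,X)$ using the conditional law of $U$ given $X$ under $\mu$. The density of the pair relative to its law under $\mu$ is still at most $e^r$.

**Lemma 9.** *There is a coupling of $(U,X)\sim\nu$ with a vector $X'$ that, given $U$, is a noisy copy of $U$, such that for each $\beta\in(0,1]$*

$$\mathbb E(X-X')(X-X')^T\preceq\beta I+A,\qquad A\succeq0,\quad\mathrm{tr}\,A\le12r/\beta.$$

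*Consequently, $\mathrm{Var}_\nu(v\cdot x)\ge\eta|v|^2/4$ on a subspace of codimension at most $768r/\eta^2$.*

*Proof.* Put $\Delta_a=\nu(X_a=1\mid U,X_{<a})-\mu(X_a=1\mid U)$. The chain rule for relative entropy and Pinsker's inequality give $\sum_a\mathbb E\Delta_a^2\le r/2$.

Generate the coordinates in order, obtaining $X_a$ and $X'_a$ by comparing the two conditional probabilities with one fresh uniform number. Then $X-X'$ is $2\Delta$ plus a vector of martingale differences whose variances are at most $4\mathbb E|\Delta_a|$. Its second moment matrix is therefore at most

$$8\,\mathbb E\Delta\Delta^T+8\,\mathrm{diag}(\mathbb E|\Delta_a|).$$

The first claim follows from $8|\Delta_a|\le\beta+16\Delta_a^2/\beta$.

Take $\beta=\eta/8$, and let $v$ be orthogonal to the eigenvectors of $A$ with eigenvalue above $\beta$. There are at most $768r/\eta^2$ of these. Then $\mathbb E(v\cdot(X-X'))^2\le\eta|v|^2/4$, whereas $\mathrm{Var}(v\cdot X'\mid U)\ge\eta|v|^2$. The triangle inequality for standard deviations gives the second claim. □

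The vector $X'$ has fresh noise, but it may still have heavy tails. A shift removes them.

**Lemma 10.** *For each even $d$ there is a function $V=V(U)$, with $|V|\le5\sqrt n$, such that $Y^*=X'+V$ has the following properties.*

1. *$\mathbb E\,Q_L(Y^*)\le(C\sigma\sqrt d)^d$ for all $L\in\mathcal P_n(1)$, where $C$ is an absolute constant.*
2. *For each $\beta\in(0,1]$ there are a subspace $F'$ of dimension at most $r$ and a matrix $A'\succeq0$ of trace $O(\sigma^2dr/\beta)$ such that*
$$\mathbb E(v\cdot(X-Y^*))^2\le2\beta|v|^2+v^TA'v\qquad\text{for all }v\perp F'.$$

*Proof.* Let $c=\mathbb E_\mu X$ and $Z=P_{F^\perp}((1-\eta)U-c)$, so that $|Z|\le2\sqrt n$. Under $\mu$, the vector $Z$ is a conditional expectation of $P_{F^\perp}(X-c)$. By Jensen's inequality it satisfies the hypothesis of Theorem 5.

Fix $L$. By (P3), $\|\cdot\|_L$ is the support function of a symmetric convex subset $T$ of the unit ball, with $\mathbb E\sup_{t\in T}t\cdot g\le\sqrt d$. The support function of $T\cap\{|t|\le r^{-1/2}\}$ is

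$$h(z)=\min_m\big(\|z-m\|_L+|m|/\sqrt r\big)\le|z|/\sqrt r.$$

Apply Theorem 5 with $u=\sqrt r(1+u')$, where $u'\ge0$, and pay the factor $e^r$ to pass from $\mu$ to $\nu$. This gives

$$\nu\big(h(Z)>C\sigma(\sqrt d+1+u')\big)\le2e^{-u'^2}.$$

Hence $(\mathbb E_\nu h(Z)^d)^{1/d}\le C'\sigma\sqrt d$. The minimizer $M=M(U)$ in the definition of $h(Z)$ thus satisfies

$$|M|\le2\sqrt n,\qquad\mathbb E|M|^2\le C'^2\sigma^2dr,\qquad\mathbb E\,Q_L(Z-M)\le(C'\sigma\sqrt d)^d.$$

The first two conditions define a compact convex set of functions $M$ that does not depend on $L$. The left side of the third is convex in $M$ and linear in $L$. By the minimax theorem, a single $M$ satisfies all three conditions for every $L$.

Set $V=Z-M-(1-\eta)U$. Then $Y^*=(X'-(1-\eta)U)+(Z-M)$. Given $U$, the first summand satisfies the hypothesis of Theorem 5 with $\sigma=1$. Its seminorm therefore has $d$-th moment at most $O(\sqrt d)^d$, and Minkowski's inequality proves the first property.

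Finally, $X-Y^*$ equals $X-X'+M$ plus a vector in $F'=F+\mathrm{span}(c)$. So the second property holds with $A'=2A+2\mathbb EMM^T$. □

Taking $d=2$ and $\beta=1$ shows that all but $O(r)$ eigenvalues of $\mathbb E_\nu xx^T$ are $O(\sigma^2)$. We can therefore compute a subspace $S_0(\nu)$ of dimension $O(r)$ such that

$$\mathbb E_\nu(v\cdot x)^2\le K_0^2|v|^2\quad\text{for }v\perp S_0(\nu),\qquad1\le K_0=O(\sigma).\tag{1}$$

### 4.2 Computation of Local Moments

We cannot sample $Y^*$, because $U$ is hidden. We can, however, compute a substitute for its conditional moments given $X=x$.

For a polynomial $p(Y)$, let $\|p\|$ be the Euclidean norm of its coefficients. Define a polynomial in $2n$ variables by

$$(\mathcal Np)(U,V)=\mathbb E_{R,\xi}\ p(V+U_{[n]\setminus R}+\xi_R).$$

Here $R$ contains each index independently with probability $\eta$, the vector $\xi$ consists of fair signs, and a subscript sets all other coordinates to zero.

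**Lemma 11.** *Let $d$ be even and $\beta,\kappa\in(0,1)$. In time $(n^d/\beta\kappa)^{O(1)}$ we can compute a subspace $S\supseteq S_0(\nu)$ of dimension $O(\sigma^2dr/\beta^2)$ and a map $x\mapsto L_x\in\mathcal P_n(6\sqrt n)$, which can be evaluated in the same time. With $\bar L=\mathbb E_\nu L_x$, an absolute constant $C_1\ge1$, and some $L'\in\mathcal P_{2n}(6\sqrt n)$, they satisfy*

$$\mathbb E_\nu L_x[(v\cdot(Y-x))^2]\le4\beta|v|^2\quad\text{for }v\perp S,\tag{2}$$

$$\bar L[(v\cdot Y)^d]\le(C_1\sigma\sqrt d\,|v|)^d\quad\text{for all }v,\tag{3}$$

$$|\bar L[p]-L'[\mathcal Np]|\le3\kappa\|p\|\quad\text{for }\deg p\le d.\tag{4}$$

*Proof.* Let $P$ be the projection onto $S_0(\nu)^\perp$. A *solution* is a pair consisting of a map $(L_x)$ and a functional $L'$. Associate with it the matrix

$$\Gamma=\mathbb E_\nu L_x[P(Y-x)(Y-x)^TP].$$

A *test* is a triple $(\Pi,L,p)$ with $0\preceq\Pi\preceq I$, $L\in\mathcal P_n(1)$ and $\|p\|\le1$. The payoff of a solution against a test is

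$$\frac{\mathrm{tr}(\Pi(\Gamma-2\beta I))}{\rho}+\frac{\bar L[Q_L]}{(C\sigma\sqrt d)^d}+\frac{\bar L[p]-L'[\mathcal Np]}{\kappa},\tag{5}$$

where $\rho$ is a sufficiently large constant multiple of $\sigma^2dr/\beta$.

First we exhibit a solution with payoff at most 2 against every test. Take $L_x[p]=\mathbb E[p(Y^*)\mid X=x]$, and let $L'$ be expectation over $(U,V)$. The third term vanishes, and the second is at most 1 by Lemma 10. By (1) and the first part of that lemma, $\Gamma\preceq O(\sigma^2d)I$. By the second part, $\Gamma-2\beta I$ is at most $PA'P$ on a subspace of codimension at most $r$. Eigenvalue interlacing bounds the sum of its positive eigenvalues by $O(\sigma^2dr)+\mathrm{tr}\,A'\le\rho$. So the first term is at most 1.

Next we compute a solution with payoff at most 3. The payoff is affine in the solution and in the test. Against a fixed test, a best response is found by solving one semidefinite program for $L'$ and a separate one for each $x$. The test thus serves as a short description of the response. Using a fixed deterministic solver of sufficient accuracy, the response has payoff at most $2+\frac14$.

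Update the test by projected online gradient ascent (Zinkevich, 2003). In each round, estimate the payoff function from samples to within $\frac18$, uniformly over tests. The diameter of the test set and the gradients are bounded by $n^{O(d)}/\kappa$. After $(n^d/\kappa)^{O(1)}$ rounds the average regret is at most $\frac14$. The average of the responses then has payoff at most 3 against every test.

Each term of (5) can be made zero independently of the others, so each is at most 3. This gives (3) and (4). It also shows that $\Gamma$ has at most $3\rho/\beta$ eigenvalues above $3\beta$. Adding the corresponding subspace to $S_0(\nu)$ gives (2). □

### 4.3 Properties of the Features

The next proposition is all that later sections use from this construction.

**Proposition 12.** *Given $k,K\ge1$ and $\delta\in(0,1)$, in time $n^{\mathrm{poly}}$ we can compute a subspace $S(\nu)\supseteq S_0(\nu)$ of dimension $r\cdot\mathrm{poly}$ and a list of features $\chi:\{\pm1\}^n\to[-1,1]$, each computable in time $n^{\mathrm{poly}}$, with the following properties.*

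1. *If $v\perp S(\nu)$, $0<|v|\le K$ and $\max_a|v_a|\le1$, then for every $t_0$*
$$\nu(|v\cdot x-t_0|\le2)\le\delta+\frac{24}{\sqrt\eta\,|v|}.$$
2. *Let $v_1,\ldots,v_k\perp S(\nu)$ have length at most $K$. There is a function $\mathcal E\ge0$ with $\mathbb E_\nu\mathcal E\le\delta$ for which the following holds. For every $a\in\mathbb R^k$ and every Boolean $G$, some linear combination $f_a$ of features, with coefficients of total absolute value $n^{\mathrm{poly}}$, satisfies $|f_a|\le1+\mathcal E$ everywhere, and*
$$\big|f_a(x)-G\big((\mathrm{sgn}(a_j+v_j\cdot x))_{j\le k}\big)\big|\le\mathcal E(x)$$
*whenever $|a_j+v_j\cdot x|\ge1$ for all $j$.*

*Proof.* Let $q$ be the least power of two that is at least $\max(k,2)$, and set

$$\beta=\frac{\delta}{208k^2K^2},\qquad m=\lceil2q(24C_1\sigma K/\beta)^2\rceil,\qquad B=\frac{\beta m}6,\qquad d=2mq.$$

Apply Lemma 11 with $\kappa=\beta^2(Kn)^{-C_2d}$, for a large constant $C_2$. The features are the values of $L_x$ on monomials, divided by $(6\sqrt n)^d$.

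*Univariate approximation.* Let $\psi:\mathbb R\to[0,1]$ be 1-Lipschitz. Jackson's theorem gives a polynomial $g$ of degree at most $m$ within $6B/m=\beta$ of $\psi$ on $[-B,B]$. By Chebyshev's growth bound, $|g(t)-\psi(t)|\le\beta+3|2t/B|^m$ on all of $\mathbb R$ (see Rivlin (1969) for both facts). Hence

$$|g^2-\psi^2|\le H\ \text{ on }\mathbb R,\qquad\text{where }H(t)=5\beta+\frac{27}\beta\Big(\frac{2t}B\Big)^{2m}.\tag{6}$$

Since $|g|\le2$ on $[-1,1]$, its coefficients are $2^{O(m)}$. For $|v|\le K$, inequality (3) and the choice of $m$ give $\bar L[(v\cdot Y)^d]\le(B/4)^d$. Using (P1) and (P2), we obtain

$$\bar L[H(v\cdot Y)^q]\le(10\beta)^q,\qquad\bar L[H(v\cdot Y)]\le10\beta.\tag{7}$$

*First property.* Let $\psi$ equal 1 within distance 2 of $t_0$ and vanish beyond distance 3. If $|v\cdot x-t_0|\le2$, then $1\le\psi(t)+|t-v\cdot x|$ for all $t$, and so

$$1\le2(g^2+H)(t)+2(t-v\cdot x)^2.$$

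For other $x$ the right side is still nonnegative. Applying $L_x$ and averaging, we get from (2) and (7) that

$$\nu(|v\cdot x-t_0|\le2)\le2\bar L[(g^2-H)(v\cdot Y)]+40\beta+8\beta K^2.\tag{8}$$

For a fixed set $R$, let $\pi_R$ be the largest probability that $v\cdot\xi_R$ falls in an interval of length 6. Since $g^2-H\le\psi^2$, the univariate polynomial $\mathbb E_\xi(g^2-H)(t+v\cdot\xi_R)$ is at most $\pi_R$ for all $t$. Substitute $t=v\cdot(V+U_{[n]\setminus R})$, apply $L'$, and average over $R$. By (P1), (4) and the choice of $\kappa$,

$$\bar L[(g^2-H)(v\cdot Y)]\le\mathbb E\pi_R+\beta.$$

The Berry–Esseen theorem gives $\pi_R\le5/|v_R|$. Chebyshev's inequality gives $|v_R|\ge\sqrt\eta|v|/2$ except with probability $2/(\eta|v|^2)$. We may assume $\sqrt\eta|v|\ge1$, and then $\mathbb E\pi_R\le12/(\sqrt\eta|v|)$. Substitution in (8) proves the first property.

*Second property.* Let $\vartheta$ be 0 on $(-\infty,-1]$, $\pi/2$ on $[1,\infty)$, and linear in between. Apply (6) to $\sin\vartheta(a_j+t)$ and $\cos\vartheta(a_j+t)$. Denote the resulting polynomials, evaluated at $t=v_j\cdot Y$, by $g_{j,+}$ and $g_{j,-}$. For $b\in\{\pm1\}^k$, put

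$$p_b=\prod_jg_{j,b_j}^2,\qquad u_j=g_{j,+}^2+g_{j,-}^2,\qquad f_a(x)=\sum_bG(b)L_x[p_b].$$

The coefficients of $f_a$ have total absolute value $(Kn)^{O(d)}$. Note that $L_x[p_b]\ge0$ and $\sum_bp_b=\prod_ju_j$.

Define the following quantities, none of which depends on $a$:

$$h_j(x)=L_x[H(v_j\cdot Y)^q]^{1/q},\qquad\Theta(x)=\prod_j(1+2h_j(x))-1,\qquad e_j(x)=L_x[(v_j\cdot(Y-x))^2].$$

By (6), $|u_j-1|\le2H(v_j\cdot Y)$. Expand $\prod_j(1+(u_j-1))$ and apply (P2) and (P1). This gives $|\sum_bL_x[p_b]-1|\le\Theta$, and in particular $|f_a|\le1+\Theta$.

Now suppose that $b_j(a_j+v_j\cdot x)\ge1$ for all $j$. The Lipschitz function approximated by $g_{j,-b_j}$ vanishes at $v_j\cdot x$. Hence $L_x[g_{j,-b_j}^2]\le e_j+h_j$. We also have $L_x[g_{j,-b_j}^{2q}]^{1/q}\le1+h_j$. The same expansion now gives

$$\sum_{b'\ne b}L_x[p_{b'}]\le\sum_jL_x\Big[g_{j,-b_j}^2\prod_{i\ne j}u_i\Big]\le\sum_j(e_j+2\Theta).$$

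Therefore $|f_a(x)-G(b)|\le\mathcal E(x)$, where $\mathcal E=(4k+1)\Theta+2\sum_je_j$.

By (7) and Hölder's inequality, $\mathbb E\Theta\le(1+20\beta)^k-1\le40k\beta$. Together with (2), this gives $\mathbb E\mathcal E\le200k^2\beta+8kK^2\beta\le\delta$. □

## 5 Extraction of a Subspace for a Single Neuron

Proposition 12 handles the part of a weight vector outside a known subspace, provided that this part is not much longer than the margin of the neuron. In this section we find such a subspace. Nothing here uses the labels.

### 5.1 Reducing the Distance by a Constant Factor

Put $K(\alpha)=2\lceil768/(\alpha\eta)\rceil$.

**Lemma 13.** *For $\alpha,\zeta\in(0,1)$ there is a procedure $Shrink(\nu,S,\alpha,\zeta)$ that runs in time $(ne^{r+\dim S})^{\mathrm{poly}}$ and lists subspaces $S'\supseteq S+S_0(\nu)$ of dimension at most $\dim S+r\cdot\mathrm{poly}$. Whenever $\nu(|\ell|\le t)\ge\alpha$, some listed $S'$ satisfies*

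$$\mathrm{dist}(w,S')\le\max\{K(\alpha)t,\ \zeta\,\mathrm{dist}(w,S)\}.$$

*Proof.* Set

$$K=K(\alpha)/2,\qquad T=1+\lceil KK_0\sqrt{2/\alpha}\rceil,\qquad\lambda=\frac\alpha{32T},\qquad\kappa=\frac\lambda{4K_0^2}.$$

One round proceeds as follows. List $S_1=S+S_0(\nu)$, and compute a $\lambda/2$-cover for it. Among intersections $C$ of two members, select those of mass $\lambda$. For each of them, list $S'=S_1+S(\nu|C)$, using Proposition 12 with parameters $1,K,\alpha/16$. Also list the $n$ subspaces obtained by adding one coordinate vector to $S'$.

We show that if $\mathrm{dist}(w,S)>K(\alpha)t$, then some listed subspace reduces the squared distance by a factor $1-\kappa/K^2$. The lemma follows by applying $O(\kappa^{-1}K^2\log(2/\zeta))$ rounds, each to every subspace produced by the preceding one.

Rescale $\ell$ so that $\mathrm{dist}(w,S)=K$. Then $E=\{|\ell|\le\frac12\}$ has mass at least $\alpha$. Let $v=P_{S_1^\perp}w$. By (1), $|v\cdot x|\le T-1$ outside a set of mass $\alpha/2$. So the $2T$ disjoint slabs

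$$C_i=\{x:i\le\ell(x)-v\cdot x<i+1\},\qquad-T\le i<T,$$

together contain a part of $E$ of mass at least $\alpha/2$. One of them satisfies $\nu(C_i\cap E)\ge\frac\alpha4\nu(C_i)+4\lambda$. Its normal lies in $S_1$, so some selected $C$ differs from it on mass at most $\lambda$. Then

$$\nu(C\cap C_i\cap E)\ge\tfrac\alpha4\nu(C)+2\lambda.$$

Let $S'$ be the subspace listed for $C$, and put $v'=P_{S'^\perp}w$. Suppose that no listed subspace has squared distance at most $K^2-\kappa$ from $w$. By Pythagoras' theorem, $|v-v'|^2\le\kappa$ and $|v'|\ge K/2$. Adding the $a$-th coordinate vector reduces the squared distance by at least $(v'_a)^2$, so also $\max_a|v'_a|\le1$.

Since $v-v'\perp S_0(\nu)$, we have $|(v-v')\cdot x|\le\frac12$ outside a set of mass $\lambda$. At all remaining points of $C_i\cap E$ we have $|v'\cdot x+i|\le2$. This event therefore has probability at least $\alpha/4$ under $\nu|C$. Proposition 12 bounds it by $\alpha/16+48/(\sqrt\eta K)\le\alpha/8$, a contradiction. □

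### 5.2 Slabs Containing Almost All Samples

Weights can be exponentially large, and repeating $Shrink$ down to the smallest scale would produce too long a list. The next two lemmas let us skip all scales that carry little mass.

Put $c_0=2^{-32}\eta^4$, $c_1=c_0/6$ and $K_1=8/\eta$. Call $\ell$ *narrow* if $\nu(|\ell|\le1)\ge1-c_0$.

**Lemma 14.** *If $\ell_1,\ldots,\ell_m$ are narrow and each $w_i$ is at distance at least $K_1$ from the span of the others, then $m=O(r/\eta^2)$.*

*Proof.* With probability at least $\frac12$, a sample violates at most $2c_0m$ of the inequalities $|\ell_i|\le1$. There are at most $e^{3\sqrt{c_0}m}$ sets of indices of this size or smaller. So for some index set $I$ of size $m'\ge m/2$, the event $Z=\{|\ell_i|\le1\text{ for all }i\in I\}$ has mass at least $\frac12e^{-3\sqrt{c_0}m}$.

Let $\Sigma$ be the covariance matrix of $\nu|Z$, and let $W$ have rows $w_i$, $i\in I$. Then $\mathrm{tr}(W\Sigma W^T)\le m'$. The diagonal entries of $(WW^T)^{-1}$ are the inverse squared distances of the rows from the spans of the other rows. Thus its trace is at most $m'/K_1^2$, and at least half the eigenvalues of $WW^T$ are at least $K_1^2/2$. The corresponding right singular space $E$ satisfies

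$$\dim E\ge m'/2,\qquad\mathrm{tr}(P_E\Sigma)\le2m'/K_1^2\le\eta m'/32.$$

By Lemma 9, $\Sigma$ is at least $\eta/4$ on a subspace of codimension

$$j\le768(r+2+3\sqrt{c_0}m)/\eta^2\le768(r+2)/\eta^2+m/16.$$

Intersecting that subspace with $E$ gives $(m'/2-j)\eta/4\le\eta m'/32$, so $j\ge m/8$. The two bounds on $j$ prove the lemma. □

Let $\zeta_1=c_1/(48K_0K_1)$ and $K_2=K(1/2)/\zeta_1$. The following procedure, $Search(S)$, looks for a narrow function far from $S$.

For each $S'$ in $Shrink(\nu,S,\frac12,\zeta_1)$, draw $O((1+\dim S')/c_1^2)$ samples. Enumerate the subsets $A$ that contain at least a fraction $1-3c_1$ of them. Enumerate also the vectors $u$ in a $\frac12$-net, of size $2^{O(\dim S')}$, of the unit ball of $S'\cap S^\perp$. For each pair, solve the linear program

$$\hat w\in S',\qquad u\cdot\hat w\ge3K_1,\qquad|\hat\ell|\le\tfrac12\text{ on }A,\qquad\text{all coefficients of }\hat\ell\text{ in }[-B_0,B_0].\tag{9}$$

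Round the coefficients of a solution to multiples of $1/(n+1)$. This changes both $\hat\ell$ and $\hat w$ by at most $\frac12$. Estimate $\nu(|\hat\ell|\le1)$ to within $c_1$, and return $\hat\ell$ if the estimate is at least $1-5c_1$. Repeat with fresh samples to reduce the failure probability, and return NONE if no candidate passes.

Any returned function is narrow and satisfies $\mathrm{dist}(\hat w,S)\ge2K_1$.

**Algorithm 1** *ExtractSpan*

**Input:** Samples from an $r$-dense $\nu$.
**Output:** A subspace $J(\nu)$.

```
W ← empty set of weight vectors;
while Search(span W) returns a function do
  add its weight vector to W;
  while some member of W is at distance < K_1 from the span of the others do
    delete that member;
return span W;
```

**Lemma 15.** *ExtractSpan runs in time $(ne^r)^{\mathrm{poly}}$, and $\dim J(\nu)=O(r/\eta^2)$. If $|w|,|\theta|\le B_0$ and $\nu(|\ell|\le1)\ge1-c_1$, then $\mathrm{dist}(w,J(\nu))\le K_2$.*

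*Proof.* After each inner loop, $|W|=O(r/\eta^2)$ by Lemma 14. So every call of $Search$ takes time $(ne^r)^{\mathrm{poly}}$.

Consider the volume of the parallelepiped spanned by $W$, divided by $K_1^{|W|}$. This ratio starts at 1, at least doubles at each insertion, and increases at each deletion. It never exceeds $(\sqrt n(B_0+1))^n$. Hence there are $O(n^2\log n)$ insertions.

It remains to show that $Search(S)$ succeeds if some $\ell$ as in the statement has $\tau=\mathrm{dist}(w,S)>K_2$. By Lemma 13, for some listed $S'$ the vector $v=P_{S'^\perp}w$ has length at most $\zeta_1\tau$. Put

$$\ell^*(x)=\frac{12K_1}\tau\,(\ell(x)-v\cdot x).$$

Then $w^*\in S'$ and $\mathrm{dist}(w^*,S)\ge6K_1$, so $u\cdot w^*\ge3K_1$ for some $u$ in the net. Since $\tau\ge48K_1$, the coefficients of $\ell^*$ are bounded by $B_0$. By (1), $|v\cdot x|\le\tau/(48K_1)$ outside a set of mass $c_1$. Hence $\nu(|\ell^*|\le\frac12)\ge1-2c_1$.

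By the VC theorem, with probability at least $\frac12$ the sample estimates the masses of all slabs with normal in $S'$ to within $c_1$. In that case $\ell^*$ is feasible for one of the programs (9). Every solution of that program has $\nu(|\hat\ell|\le\frac12)\ge1-4c_1$, and so passes the test after rounding. □

### 5.3 Slabs Containing a Small Fraction of the Samples

For $\alpha\in(0,1)$, set

$$\beta=\frac{c_1\alpha}8,\qquad\zeta=\min\Big\{\frac\beta{4K_0},\frac1{2K_2}\Big\},\qquad K_3=\frac{K(\alpha)}\zeta,\qquad N=\Big\lfloor\frac4{c_1\alpha}\Big\rfloor+1.$$

**Algorithm 2** *ExtractSubspaces*

**Input:** Samples from an $r$-dense $\nu$, and $\alpha$.
**Output:** A list of subspaces.

```
List ← {S_0(ν)};
repeat N times
  for each S in List at the start of this round do
    for each S' in Shrink(ν, S, α, ζ) do
      compute a β/2-cover for S';
      among intersections Z of two members, select those of mass α/2;
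      add S' + J(ν|Z) to List for each selected Z;
return List;
```

**Proposition 16.** *ExtractSubspaces runs in time $(ne^r)^{\mathrm{poly}}$ and lists subspaces of dimension $r\cdot\mathrm{poly}$. If $\ell$ is in standard form and $\nu(|\ell|\le t)\ge\alpha$, then some listed $S$ has $\mathrm{dist}(w,S)\le K_3t$.*

*Proof.* Each of the $N=\mathrm{poly}$ rounds adds $r\cdot\mathrm{poly}$ dimensions and multiplies the size of the list by $(ne^r)^{\mathrm{poly}}$. This gives the complexity bounds.

Suppose that every subspace in the final list is at distance more than $K_3t$ from $w$. Let $S$ be present at the start of a round, and put $\tau=\mathrm{dist}(w,S)$, so that $t\le\tau/4$. By Lemma 13, for some $S'$ the vector $v=P_{S'^\perp}w$ has length at most $\zeta\tau$. By (1), $|v\cdot x|\le\tau/4$ outside a set of mass $\beta$.

Some intersection $Z$ differs from $\{|\ell(x)-v\cdot x|\le\tau/2\}$ on mass at most $\beta$. It satisfies

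$$\nu(Z)\ge\alpha-2\beta,\qquad\nu(Z\cap\{|\ell|>\tau\})\le2\beta,$$

and is therefore selected. Put $\tau'=\mathrm{dist}(w,S'+J(\nu|Z))$ and $t'=\tau'/(2K_2)$. We have $0<\tau'\le\zeta\tau$.

We claim that $|\ell|\le t'$ has probability less than $1-c_1$ under $\nu|Z$. Otherwise $t'\ge1$, because $\ell$ is in standard form. Lemma 15 then applies to $\ell/t'$ and gives $\tau'\le K_2t'=\tau'/2$, which is impossible. It follows that

$$\nu\Big(\frac{\tau'}{2K_2}<|\ell|\le\tau\Big)\ge c_1(\alpha-2\beta)-2\beta\ge\frac{c_1\alpha}2.$$

Following these choices through all rounds gives distances $\tau_0,\ldots,\tau_N$ with $\tau_{i+1}\le\tau_i/(2K_2)$. Each of the $N$ intervals $(\tau_{i+1}/(2K_2),\tau_i]$ contains $|\ell|$ with probability at least $c_1\alpha/2$. Intervals whose indices differ by at least two are disjoint. Thus $Nc_1\alpha/2\le2$, contrary to the choice of $N$. □

## 6 Extraction of a Boolean Function from a Neural Network

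### 6.1 Extraction of a Weak Rule

We now combine the subspaces with the features. Set $\alpha=\gamma/(16k)$, $K=2K_3$ and $T=1+\lceil KK_0/\sqrt\alpha\rceil$.

**Algorithm 3** *ExtractWeakRule*

**Input:** Samples from an $r$-dense $\nu$, and $k,\gamma$.
**Output:** A function $h:\{\pm1\}^n\to[-1,1]$.

```
compute S(ν) and the features of Proposition 12 for k, K, δ = γ/8;
for each k-tuple S_1, ..., S_k from ExtractSubspaces(ν, α) do
  compute an α/(2T)-cover for S = S(ν) + S_1 + ... + S_k;
  for each ẑ = (ẑ_1, ..., ẑ_k), where every ẑ_j is
        -T plus the sum of 2T indicators of members of the cover, do
    list ±1[ẑ(x) = a]·χ(x) for all a in {-T, ..., T}^k and all features χ;
return the listed h with the largest estimated value of E[y·h(x)];
```

**Proposition 17.** *ExtractWeakRule runs in time $(ne^r)^{\mathrm{poly}}$. There is a computable $\gamma_0=n^{-\mathrm{poly}}\le\gamma$ such that, if some $k$-network $f$ has $\mathbb E_\nu[yf(x)]\ge\gamma$, then the output has $\mathbb E_\nu[yh(x)]\ge\gamma_0$.*

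*Proof.* The time bound follows from Lemma 6 and Propositions 12 and 16.

Write the neurons of $f$ in standard form. Let $t_j$ be the least $t$ with $\nu(|\ell_j|\le t)\ge\alpha$. By Proposition 16, one of the subspaces $S$ has $\mathrm{dist}(w_j,S)\le K_3t_j$ for every $j$. Rescale each $\ell_j$ so that $t_j=2$, and put $v_j=P_{S^\perp}w_j$. Then $|v_j|\le K$, and

$$\nu(|\ell_j|<2)\le\alpha,\qquad\nu(|v_j\cdot x|>T-1)\le\alpha.$$

Let $z_j(x)$ be $\lfloor\ell_j(x)-v_j\cdot x\rfloor$ clipped to $[-T,T]$. It equals $-T$ plus the sum of $2T$ indicators of halfspaces with normal in $S$. Hence some enumerated $\hat z$ agrees with $z$ outside a set of mass $k\alpha$.

Suppose that $|\ell_j(x)|\ge2$ and $|v_j\cdot x|\le T-1$. Then $z_j(x)+v_j\cdot x$ has absolute value at least 1 and the same sign as $\ell_j(x)$. Indeed, without clipping it is within 1 of $\ell_j(x)$, and with clipping both have the sign of $z_j(x)=\pm T$.

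Take the functions $f_a$ from Proposition 12, and put

$$\tilde f(x)=\sum_a\mathbf 1[\hat z(x)=a]\,f_a(x).$$

We have $|\tilde f-f|\le\mathcal E$ outside a set of mass $3k\alpha$, and $|\tilde f-f|\le2+\mathcal E$ everywhere. Thus $\mathbb E|\tilde f-f|\le\gamma/8+6k\alpha=\gamma/2$, and so $\mathbb E[y\tilde f]\ge\gamma/2$.

The function $\tilde f$ is a linear combination of listed functions, with coefficients of total absolute value $(2T+1)^kn^{\mathrm{poly}}=n^{\mathrm{poly}}$. One listed function therefore has correlation at least $2\gamma_0$ with $y$. It suffices to estimate all correlations to within $\gamma_0/2$. □

### 6.2 Combining Weak Rules

In this subsection $\gamma_0$ is the value given by Proposition 17 for the parameter $\gamma/4$, and $r=s+1+\lceil\ln(2\Lambda/\varepsilon)\rceil$.

**Algorithm 4** *ExtractFunction*

**Input:** An instance of the Extraction problem.
**Output:** A Boolean function $g$.

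```
Ψ ← 0;
loop
  g ← sgn Ψ;   ω(x,y) ← min{1, exp(-yΨ(x))};
  estimate m = E_D[ω] to within ε/4;
  if the estimate is at most 3ε/4 then return g;
  ν ← ωD/m;   h ← ExtractWeakRule(ν, k, γ/4);
  estimate E_ν[y·h'] to within γ_0/4, for h' = h and for h' = -g;
  if some h' has estimate at least 3γ_0/4 then Ψ ← Ψ + (γ_0/4)·h';
  else return g;
```

**Theorem 18.** *Suppose that the input marginal of $D$ is at most $\Lambda$ times an $(\eta,\sigma,s)$-admissible distribution. With probability at least $0.9$, ExtractFunction returns a Boolean circuit $g$ with*

$$\mathrm{err}(g)\le(1+\gamma)\,\mathrm{opt}+\varepsilon.$$

*The running time, the number of samples and the size of the circuit are at most $(n2^s\Lambda/\varepsilon)^{\mathrm{poly}(k,\sigma,1/\eta,1/\gamma)}$.*

*Proof.* Whenever $\nu$ is formed we have $m\ge\varepsilon/2$. So $\nu$ is $r$-dense, and it can be sampled by rejection with expected overhead $2/\varepsilon$.

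Let $\varphi(z)=e^{-z}$ for $z\ge0$ and $\varphi(z)=1-z$ for $z<0$. Then $-\varphi'(z)=\min\{1,e^{-z}\}$. For $|u|\le\frac12$, Taylor's formula gives

$$\varphi(z+u)\le\varphi(z)+\min\{1,e^{-z}\}\,(u^2-u).$$

An update uses a function with correlation at least $\gamma_0/2$ under $\nu$. It therefore decreases $\mathbb E_D\varphi(y\Psi(x))$ by at least $m\gamma_0^2/16$. This potential starts at 1 and is nonnegative, so there are at most $32/(\varepsilon\gamma_0^2)$ updates. The function $g$ is evaluated by performing the updates in order. Together with Proposition 17, this proves the complexity bounds.

For the error, observe that $\omega=1$ whenever $g(x)\ne y$. If the algorithm stops at the first return statement, then $\mathrm{err}(g)\le m\le\varepsilon$.

Otherwise, both $h$ and $-g$ have correlation below $\gamma_0\le\gamma/4$ under $\nu$. By Proposition 17, an optimal network $f$ then has correlation below $\gamma/4$. Thus

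$$m-2\,\mathrm{opt}\le\mathbb E_D[\omega yf]<\frac{\gamma m}4,\qquad2\,\mathrm{err}(g)-m=\mathbb E_D[-\omega yg]<\frac{\gamma m}4.$$

Eliminating $m$ gives

$$\mathrm{err}(g)\le\frac{1+\gamma/4}{1-\gamma/4}\,\mathrm{opt}\le(1+\gamma)\,\mathrm{opt}.\qquad\square$$

For fixed $k,\sigma,\eta,\gamma$, the time is polynomial in $n$ and $1/\varepsilon$ as long as $s=O(\log n)$ and $\Lambda=n^{O(1)}$. This includes any mixture of $O(\log n)$ Ising models from Proposition 3, with fixed $\lambda$ and $\delta$, conditioned on any event of inverse-polynomial probability. The time remains quasi-polynomial if $k,\sigma,1/\eta$ and $1/\gamma$ are polylogarithmic in $n$.

## 7 Conclusions

We showed that a network with a narrow first layer can be learned from random samples in polynomial time without assuming independent inputs. Subgaussian tails and a constant rate of input noise suffice, and the error comes within a factor $1+\gamma$ of the best network, up to an additive $\varepsilon$. The running time depends explicitly on the degree of dependence.

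The result is theoretical. The exponent is large, and we have not implemented the algorithm. The extracted function is a vote over threshold conditions and features defined by semidefinite programs, so it is not a concise rule in the sense of Liu et al. (2020). Two questions remain open: whether the same accuracy can be reached in polynomial time with a $k$-network as the output, and whether the exponent of $1/\varepsilon$ can be made independent of $k$.

## References

J. Alman, S. Patel, and R. A. Servedio. Learning functions of halfspaces. *arXiv:2603.08700*, 2026.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74(1):97–114, 2008.

G. Chandrasekaran, A. R. Klivans, K. Stavropoulos, and A. Vasilyan. A fully polynomial-time algorithm for robustly learning halfspaces over the hypercube. *arXiv:2511.07244*, 2025.

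G. Chandrasekaran, J. Gaitonde, A. Moitra, and A. Vasilyan. Low-degree learning from localization schemes. *arXiv:2604.06109*, 2026.

M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Mathematical Journal*, 113(3):399–419, 2002.

A. Daniely. A PTAS for agnostically learning halfspaces. In *COLT*, 2015.

A. Daniely. Complexity theoretic limitations on learning halfspaces. In *STOC*, 2016.

I. Diakonikolas, S. B. Hopkins, A. Pensia, and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. In *STOC*, 2025a.

I. Diakonikolas, G. Iakovidis, D. M. Kane, and N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. In *FOCS*, 2025b.

R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probability Theory and Related Fields*, 182:1035–1051, 2022.

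P. Gopalan, A. R. Klivans, and R. Meka. Learning functions of halfspaces using prefix covers. In *COLT*, 2012.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

A. T. Kalai and V. Kanade. Potential-based agnostic boosting. In *NIPS*, 2009.

D. M. Kane, A. R. Klivans, and R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. In *COLT*, 2013.

A. R. Klivans, R. O'Donnell, and R. A. Servedio. Learning intersections and thresholds of halfspaces. *Journal of Computer and System Sciences*, 68(4):808–840, 2004.

P. Liu, A. A. Melkman, and T. Akutsu. Extracting Boolean and probabilistic rules from trained neural networks. *Neural Networks*, 126:300–311, 2020.

K. Marton. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 6:556–571, 1996.

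S. Muroga. *Threshold Logic and Its Applications*. Wiley, 1971.

Near-optimal robust learning of halfspaces over the hypercube. *arXiv:2612.31815*, 2026.

T. J. Rivlin. *An Introduction to the Approximation of Functions*. Blaisdell, 1969.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.
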